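\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem*{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pp}{\mathbb{P}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\relu}{relu}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\vol}{vol}

\title{Perturbed Gradient Descent with Random ReLU Generative Priors for Solving Every Well-Conditioned Lipschitz Inverse Problem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Global recovery guarantees under generative priors have been proved one measurement model at a time, usually for random measurements. We prove a single guarantee for deterministic nonlinear measurements of arbitrary form. The prior is a ReLU network with Gaussian weights, $k$ inputs, sufficiently wide hidden layers, and a normalization before its last layer. The forward operator is any fixed $1$-Lipschitz map whose $m$ outputs have total variance at least $\gamma m$ under the prior. It needs no further smoothness or structure. For fixed $\gamma$ and depth $d$, we show that perturbed gradient descent from a random start recovers each fixed signal, with high probability and at a linear rate, from $m=O(k)$ measurements. Both the variance condition and $m=\Omega(k)$ are necessary for stable recovery by any method. Our measurement bound contains a factor $\exp(O(1/(\gamma d^2)))$, and we show that statistical query algorithms cannot avoid such a factor in general. The main tool is an alignment inequality for the Jacobians of a Lipschitz map at two positively correlated Gaussian points.
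\end{abstract}

\section{Introduction}

\subsection{Motivation}

An imaging system records a signal $x^*\in\R^n$ through measurements
\[
y=\mathcal F(x^*)+e\in\R^m ,
\]
where $\mathcal F$ is a known operator and $e$ is noise. A generative prior makes recovery with $m\ll n$ plausible by assuming that $x^*=G(z^*)$ for a network $G$ with $k$ inputs~\cite{bora}. It remains to find $z^*$, which is a non-convex problem.

Hyder, Shah, Hegde and Asif~\cite{hyder} asked how this search should be carried out in phase retrieval, where $\mathcal F(x)=|Ax|$. Their analysis assumes a Gaussian matrix $A$, a starting point near $x^*$, and exact projection onto the range of $G$. Their experiments, however, start at random and use only gradient steps. The instruments that motivate them are not Gaussian matrices either. A ptychographic microscope uses one fixed probe, its measurements are dependent, and the specimen may enter through a further nonlinearity such as $e^{ix}$. In practice, one writes down $\mathcal F$, whatever it is, and back-propagates through it.

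For which operators $\mathcal F$ does this work? We answer the question for Lipschitz operators and networks with Gaussian weights, the usual setting for global convergence theory~\cite{hv}. Up to constants, it works whenever stable recovery is possible at all.

\subsection{Our contributions}

Let $n_0=k\ge2$ and $d\ge1$. Let $W_i\in\R^{n_i\times n_{i-1}}$, $1\le i\le d$, and $W\in\R^{n\times n_d}$ have independent standard Gaussian entries. For a latent code $z$ on the unit sphere $S^{k-1}$, set
\begin{equation}\label{eq:gen}
h_0=z,\qquad h_i=\frac{\relu(W_ih_{i-1})}{\|\relu(W_ih_{i-1})\|},\qquad h(z)=h_d,\qquad G(z)=\sigma(Wh(z)).
\end{equation}
If a denominator vanishes, $h_i$ is a fixed unit vector. Since ReLU is positively homogeneous, this is the usual network with one normalization before its last layer. The output map $\sigma$ is any fixed map, such as an activation function with a bias. Write $N=\min_{1\le i\le d}n_i$ and $\Phi=\mathcal F\circ\sigma$, so that
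\begin{equation}\label{eq:obs}
y=\Phi(Wh(z^*))+e .
\end{equation}
For each fixed $z$, the vector $Wh(z)$ has the law of $g\sim\mathcal N(0,I_n)$. We assume that $\Phi:\R^n\to\R^m$ does not depend on the weights and that, for some $M,\gamma>0$,
\begin{equation}\label{eq:A}
\Phi\text{ is $1$-Lipschitz},\qquad \|D\Phi\|_F^2\le M\ \text{ a.e.},\qquad V:=\E\|\Phi(g)-\E\Phi(g)\|^2\ge\gamma M .
\end{equation}
Here $D\Phi$ is the Jacobian. The first condition fixes the units. The second always holds with $M=m$; a smaller $M$ counts the effective number of measurements. The third says that the measurements respond to the signal. We call $\Phi$ \emph{well-conditioned} when $\gamma$ is a constant. We prove three results.

\begin{enumerate}
\item \emph{Recovery for every operator} (Theorem~\ref{thm:main}). If $M,N\ge C(\gamma,d)\,k$, perturbed gradient descent from a random start recovers each fixed $z^*$ with high probability, linearly fast and down to the noise level. The bound involves neither $n$ nor the logarithms of the widths.
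\item \emph{Necessity} (Theorem~\ref{thm:nec}). If any decoder, however slow, tolerates a constant amount of noise per measurement, then $V=\Omega(m)$ and $m=\Omega(k)$. At fixed depth and noise tolerance, the conditions for efficient and for unrestricted recovery therefore agree up to constants.
\item \emph{The role of depth} (Theorem~\ref{thm:sq}). The constant $C(\gamma,d)$ is polynomial in $d$ and $1/\gamma$, times $\exp(O(1/(\gamma d^2)))$. For noisy phase unwrapping, statistical query algorithms need an exponential factor of this form, until it reaches $\exp(\Omega(k))$.
\end{enumerate}

As an illustration, Corollary~\ref{cor:img} treats diffraction imaging of amplitude and phase objects with a fixed instrument.

Our guarantee concerns random weights and does not cover trained generators. It holds for each fixed signal, not for all signals at once. The algorithm is given $M$, $\gamma$ and a target accuracy compatible with the noise. We have not optimized the powers of $d$.

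\subsection{Prior work}

Hand and Voroninski~\cite{hv} showed that linear compressed sensing has a favorable landscape under a Gaussian ReLU prior, and Huang et al.~\cite{huang} proved convergence of a gradient method. The closest result to ours is that of Hand, Leong and Voroninski~\cite{hlv}. They solve phase retrieval from $\mathrm{poly}(d)\,k\log(n_1\cdots n_d)$ Gaussian measurements. The assumption that the layers expand was later relaxed~\cite{drz} and removed~\cite{plugin,cocola}. Separate analyses cover blind demodulation~\cite{hj}, one-bit sensing~\cite{qwy} and spiked matrices~\cite{chv}. Each uses the explicit form of its measurement model. Several of them hold uniformly over signals, which ours does not.

For general generators, Liu, Wang and Liu~\cite{lwl} treat nonlinear functions of Gaussian measurements, given a projection and a correlated start. Bendory et al.~\cite{bdes} prove that Fourier magnitudes determine signals under generic ReLU priors; this is a uniqueness result.

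The nonlinearity of the prior matters. With no hidden layer and a coordinatewise $\Phi$, problem~\eqref{eq:obs} is a Gaussian single-index model. For every $j$ there is then a Lipschitz link for which efficient statistical query algorithms need order $k^{j/2}$ samples~\cite{damian}. Theorem~\ref{thm:main} shows that under a prior with one hidden ReLU layer, all these exponents become one. Cornacchia, Mikulincer and Mossel~\cite{cmm} found a related effect when the input distribution is randomly shifted.

Our proof borrows several ideas. Hermite expansion of a population loss is standard for single-index models~\cite{bgj}. The angle recursion for ReLU layers comes from~\cite{cs,hv}. Controlling a Gaussian divergence by a change of variables goes back to Ramer~\cite{ramer}; see also~\cite{uz,cclz}. Our use of random perturbations to handle data-dependent iterates follows the max-information argument of~\cite{dwork}. The main new ingredients are Lemmas~\ref{lem:align} and~\ref{lem:transfer}. They control the gradient for an arbitrary Lipschitz operator, at every distance from the solution, without independence between measurements.

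\section{Algorithm}

Throughout, $\|\cdot\|$ is the Euclidean or operator norm, and matrices carry the Frobenius inner product. The letters $c,C$ denote positive absolute constants that may change from line to line. We extend $h$ to $\R^k\setminus\{0\}$ by $h(z)=h(z/\|z\|)$. Each iteration of Algorithm~\ref{alg} has two steps.

\subsection{Perturbation step}

We move the current code to a random nearby point. The radius shrinks geometrically, so the perturbation does not limit the final accuracy. The Jacobian of a Lipschitz map can be very irregular, and the perturbation keeps the iterates away from the rare points where it is misleading.

\subsection{Gradient descent update}

The loss is $\|y-\Phi(Wh(z))\|^2/(2M)$. Its negative gradient is
\begin{equation}\label{eq:v}
v(z)=\frac1M\,Dh(z)^TW^TD\Phi(Wh(z))^T\bigl(y-\Phi(Wh(z))\bigr),
\end{equation}
where a Jacobian that does not exist is taken to be zero. Note that $v(z)\perp z$. We step along $v$ and normalize, at the cost of one forward and one backward pass.

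For real phase retrieval at $x=G(z)$, the direction $v(z)$ is proportional to
\[
DG(z)^TA^T\bigl(y\odot\operatorname{sign}(Ax)-Ax\bigr).
\]
This is the update of~\cite{hyder}, with the projection replaced by one inner gradient step from the current code.

\begin{algorithm}[t]
\caption{Perturbed gradient descent}\label{alg}
\begin{algorithmic}[1]
\State \textbf{Inputs:} $y$, $\Phi$, $M$, the weights, $z_0\in S^{k-1}$, and $\alpha,\delta\in(0,1)$
\State $\eta\gets\alpha/25$, \ $\tau\gets\alpha^2/200$, \ $R_t\gets\frac32(1-\tau)^t$, \ $T\gets\min\{t:R_t\le\delta/2\}$
\For{$t=0,\dots,T$}
\State Draw $\xi_t$ uniformly from the unit ball of $\R^k$
\State $u_t\gets(z_t+\tau R_t\xi_t)/\|z_t+\tau R_t\xi_t\|$
\State $z_{t+1}\gets(u_t+\eta v(u_t))/\|u_t+\eta v(u_t)\|$
\EndFor
\State \textbf{Output:} $\widehat z=u_T$
\end{algorithmic}
\end{algorithm}

\subsection{Analysis}

We first explain why the form of $\Phi$ does not matter. Let $\omega_j$ be the squared $L^2$ norm of the degree-$j$ Hermite component of $\Phi$. If $g,g^*$ are jointly Gaussian standard vectors with cross-covariance $\rho I$, then
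\[
\Lambda(\rho):=\E\ip{D\Phi(g)}{D\Phi(g^*)}=\sum_{j\ge1}j\,\omega_j\,\rho^{j-1}.
\]
Write $\rho=\ip{h(z)}{h(z^*)}$. Without noise, the mean of $v(z)$ over $W$ is $M^{-1}\Lambda(\rho)\nabla_z\rho$. The operator enters only through the scalar $\Lambda(\rho)$. This scalar is positive, because the coefficients $\omega_j$ are nonnegative and ReLU features are positively correlated.

To quantify this, define
\begin{equation}\label{eq:par}
\rho_d=1-\frac{48}{(d+6)^2},\qquad \lambda=\gamma\exp\Bigl(-\frac{48}{\gamma d^2}\Bigr),\qquad \mu=\frac{\lambda}{d^3}.
\end{equation}
We have $\sum_{j\ge1}\omega_j=V$ and $\sum_jj\omega_j=\E\|D\Phi(g)\|_F^2\le\min\{M,n\}$. In particular, $\gamma\le1$ and $n\ge\gamma M$. Also $\log(1/\rho_d)\le(1-\rho_d)/\rho_d\le48/d^2$. Jensen's inequality for the weights $\omega_j/V$ gives
\begin{equation}\label{eq:Lambda}
\Lambda(\rho_d)\ge\sum_{j\ge1}\omega_j\rho_d^{\,j}\ge V\rho_d^{\,1/\gamma}\ge\lambda M .
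\end{equation}
The work lies in showing that the actual gradient is a descent direction, with exponentially high probability and at every scale.

\begin{theorem}\label{thm:main}
There are absolute constants $c_*,c,C>0$ with the following property. Let the generator be~\eqref{eq:gen}, let $\Phi$ satisfy~\eqref{eq:A}, and suppose that
\begin{equation}\label{eq:K}
K:=\min\{\mu^2M,\ N/d^8\}\ \ge\ Ck\log(2/\mu).
\end{equation}
Fix $z^*\in S^{k-1}$ and $\delta\in(0,1)$, and put $\alpha=c_*\mu$. Let the starting point and the noise satisfy
\[
\|z_0-z^*\|\le\tfrac32,\qquad \|e\|\le\alpha\delta\sqrt M/100 .
\]
They may depend on the weights, but not on the perturbations $\xi_t$. Then Algorithm~\ref{alg} has $T\le C\mu^{-2}\log(2/\delta)$, and with probability at least $1-(T+1)e^{-cK}$,
\[
\|\widehat z-z^*\|\le\delta,\qquad \|Wh(\widehat z)-Wh(z^*)\|\le4\delta\sqrt n .
\]
\end{theorem}

If $\sigma$ is $1$-Lipschitz, the last bound also holds for $\|G(\widehat z)-G(z^*)\|$.

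The condition on $z_0$ does not require a warm start. For $z$ uniform on the sphere and a fixed unit vector $u$, the standard cap bound is
\begin{equation}\label{eq:cap}
\Pp(\ip zu\ge t)\le e^{-kt^2/2},\qquad 0\le t<1 .
\end{equation}
A random start therefore qualifies with probability at least $1-e^{-k/128}$. Moreover, for every $z_0$, at least one of $\pm z_0$ qualifies.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Split~\eqref{eq:v} as $v=v_0+v_1$, where $v_0$ is its value at $e=0$. Call $z\in S^{k-1}$ \emph{good} if, with $s=\|z-z^*\|$,
\begin{equation}\label{eq:good}
\begin{gathered}
\ip{v_0(z)}{z^*-z}\ge\alpha s^2,\qquad \|v_0(z)\|\le5s,\\
\|v_1(z)\|\le6\|e\|/\sqrt M\ \text{ for every }e,\qquad \|Wh(z)-Wh(z^*)\|\le4s\sqrt n .
\end{gathered}
\end{equation}
The set of good points depends only on the weights. By Lemma~\ref{lem:good} below, each fixed $z$ with $0<s\le8/5$ is good except with probability $e^{-cK}$.

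Let $E_t$ be the event $\|z_t-z^*\|\le R_t$. The event $E_0$ holds by assumption. On $E_t$ we have $\|u_t-z_t\|\le2\tau R_t$, so
\[
\|u_t-z^*\|\le(1+2\tau)R_t\le8/5 .
\]

\emph{A good point makes progress.} Suppose that $t<T$, that $E_t$ holds, and that $u_t$ is good. Then
\[
\|u_t+\eta v_0(u_t)-z^*\|\le(1-2\eta\alpha+25\eta^2)^{1/2}\|u_t-z^*\|\le(1-4\tau)(1+2\tau)R_t\le(1-2\tau)R_t .
\]
Since $R_t>\delta/2$, the noise bound gives $\eta\|v_1(u_t)\|\le\tau R_t$. Since $v(u_t)\perp u_t$, the vector $u_t+\eta v(u_t)$ has norm at least one. Normalizing it is a projection onto the unit ball, which does not increase its distance to $z^*$. Hence $E_{t+1}$ holds.

\emph{The perturbed point is good.} Let $\mathcal B$ be the set of nonzero vectors whose direction is within $8/5$ of $z^*$ and is not good. Condition on the weights, on $e$ and on $z_t$. On $E_t$, the point $z_t+\tau R_t\xi_t$ is uniform on a ball of radius $\tau R_t$. That ball lies inside the \emph{deterministic} ball $B(z^*,2R_t)$. By Fubini's theorem,
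\[
\Pp(E_t,\ u_t\text{ is not good})\le\frac{\E\vol\bigl(\mathcal B\cap B(z^*,2R_t)\bigr)}{\vol B(0,\tau R_t)}\le(2/\tau)^ke^{-cK}.
\]
Since $\log(2/\tau)\le C\log(2/\mu)$, condition~\eqref{eq:K} makes this at most $e^{-cK/2}$.

Sum over $t=0,\dots,T$. With the stated probability, $E_T$ holds and $u_T$ is good. Then $\|u_T-z^*\|\le(1+2\tau)\delta/2\le\delta$, and the last inequality in~\eqref{eq:good} finishes the proof.
\end{proof}

\begin{lemma}\label{lem:good}
Assume~\eqref{eq:A} and~\eqref{eq:K}, and let $c_*$ be a small enough absolute constant. Each fixed $z\in S^{k-1}$ with $0<\|z-z^*\|\le8/5$ satisfies~\eqref{eq:good} with probability at least $1-e^{-cK}$.
\end{lemma}

The next three subsections prove this lemma. We use Gaussian concentration, the Gaussian Poincar\'e inequality, Gaussian integration by parts and Bernstein's inequality in their standard forms.

\subsection{Jacobians of Lipschitz maps}

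Call a map $\Psi:\R^n\to\R^m$ \emph{admissible} if it is $1$-Lipschitz and $\|D\Psi\|_F^2\le M$ almost everywhere. Call a matrix $B$ admissible if $\|B\|\le1$ and $\|B\|_F^2\le M$. For real random variables, write $X\approx Y$ if
\[
\Pp(|X-Y|>\eps M)\le Ce^{-c\eps^2M}\qquad\text{for all }\eps\in(0,1].
\]
We will chain this relation only a bounded number of times.

We need one elementary fact. If $X,Y$ are $1$-Lipschitz vector functions of a standard Gaussian vector and $\E\|X\|^2,\E\|Y\|^2\le M$, then
\begin{equation}\label{eq:polar}
\ip XY\approx\E\ip XY .
\end{equation}
Indeed, $S=\|X\pm Y\|$ is $2$-Lipschitz, with $\E S\le2\sqrt M$ and $\Var S\le4$. Thus
\[
|S^2-\E S^2|\le|S-\E S|\bigl(|S-\E S|+4\sqrt M\bigr)+4 .
\]
Gaussian concentration gives $S^2\approx\E S^2$, the range $\eps M\le8$ being covered by the constant $C$. Polarization gives~\eqref{eq:polar}.

The Jacobian of an admissible map need not be continuous, so Gaussian concentration does not apply to it directly. Its linear statistics nevertheless concentrate.

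\begin{lemma}\label{lem:jac}
Let $\Psi$ and $B$ be admissible, and let $x\sim\mathcal N(0,I_n)$. Then
\[
\ip{B}{D\Psi(x)}\ \approx\ \ip{Bx}{\Psi(x)-\E\Psi(x)}\ \approx\ \ip{B}{\E D\Psi(x)} .
\]
\end{lemma}

\begin{proof}
We may assume $\E\Psi=0$. The Poincar\'e inequality then gives $\E\|\Psi\|^2\le M$. The second relation follows from~\eqref{eq:polar} and integration by parts.

For the first, put $U=B^T\Psi$. This is a $1$-Lipschitz map of $\R^n$ to itself, with $\|DU\|_F^2\le M$. We must show that $Z:=\tr DU(x)-\ip{x}{U(x)}\approx0$.

For $|t|\le1/2$, the map $x\mapsto x+tU(x)$ is a bi-Lipschitz bijection. Changing variables in the Gaussian integral gives
\[
\E\Bigl[\det(I+tDU(x))\exp\Bigl(-t\ip{x}{U(x)}-\tfrac{t^2}2\|U(x)\|^2\Bigr)\Bigr]=1 .
\]
If $\|X\|\le1/2$, then $\det(I+X)>0$ and $|\tr X^j|\le2^{2-j}\|X\|_F^2$ for $j\ge2$. The logarithmic series yields $\log\det(I+X)\ge\tr X-\|X\|_F^2$. Since $\|U\|\le\|\Psi\|$, we obtain
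\[
\E\bigl[e^{tZ}\,\mathbf 1\{\|\Psi(x)\|\le2\sqrt M\}\bigr]\le e^{3t^2M}.
\]
Take $t=\pm\eps/6$, and note that $\Pp(\|\Psi(x)\|>2\sqrt M)\le e^{-M/2}$. This gives
\[
\Pp(|Z|>\eps M)\le2e^{-\eps^2M/12}+e^{-M/2}.\qedhere
\]
\end{proof}

Next we compare the Jacobians at two correlated points. The bound is one-sided, and it does not deteriorate as the points approach each other. This is what allows convergence to high accuracy.

\begin{lemma}[Alignment]\label{lem:align}
Let $\Phi$ be admissible and $0<\rho_0\le\rho<1$. Let $g,g^*$ be jointly Gaussian standard vectors with cross-covariance $\rho I$. For $\eps\in(0,1]$,
\[
\Pp\bigl(\ip{D\Phi(g)}{D\Phi(g^*)}<\Lambda(\rho_0)-\eps M\bigr)\le Ce^{-c(1-\rho_0)\eps^2M}.
\]
\end{lemma}

\begin{proof}
Using independent standard Gaussian vectors $x_0,x_1,x_2,x_2^*$, write
\[
g=\sqrt{\rho_0}\,x_0+\sqrt{\rho-\rho_0}\,x_1+\sqrt{1-\rho}\,x_2 ,
\]
and let $g^*$ be the same expression with $x_2^*$ in place of $x_2$. Put
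\[
B_0=\E[D\Phi(g)\mid x_0],\qquad B_1=\E[D\Phi(g)\mid x_0,x_1].
\]
These matrices are admissible. For $a>0$ and any $p$, the map $x\mapsto\Phi(p+ax)/a$ is admissible and has Jacobian $D\Phi(p+ax)$. Gaussian averages of such maps over $p$ are also admissible.

Apply Lemma~\ref{lem:jac} in $x_2^*$, and then in $x_2$, each time conditioning on the other variables:
\[
\ip{D\Phi(g)}{D\Phi(g^*)}\approx\ip{D\Phi(g)}{B_1}\approx\|B_1\|_F^2\ \ge\ 2\ip{B_0}{B_1}-\|B_0\|_F^2 .
\]
Applying it in $x_1$ gives $\ip{B_0}{B_1}\approx\|B_0\|_F^2$; when $\rho=\rho_0$ this is an equality. It remains to control $\|B_0\|_F^2$, whose mean is $\Lambda(\rho_0)$.

Let $x$ be a fresh standard Gaussian vector and $p=\sqrt{\rho_0}\,x_0+\sqrt{1-\rho_0}\,x$. Integration by parts gives $B_0=(1-\rho_0)^{-1/2}\,\E_x[\Phi(p)x^T]$. The derivative of $B_0$ with respect to $x_0$ along a unit vector $u$ is therefore
\[
\sqrt{\frac{\rho_0}{1-\rho_0}}\ \E_x\bigl[(D\Phi(p)u)\,x^T\bigr].
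\]
The coordinates of $x$ are orthonormal in $L^2$. By Bessel's inequality, the last expectation has squared Frobenius norm at most $\E_x\|D\Phi(p)u\|^2\le1$.

Thus $\sqrt{1-\rho_0}\,B_0$ is a $1$-Lipschitz function of $x_0$ in Frobenius norm, with squared norm at most $(1-\rho_0)M$. Apply~\eqref{eq:polar} with $(1-\rho_0)M$ in place of $M$:
\[
\Pp\bigl(\bigl|\|B_0\|_F^2-\Lambda(\rho_0)\bigr|>\eps M\bigr)\le Ce^{-c(1-\rho_0)\eps^2M}.
\]
Combine the four estimates, using $\eps/5$ in each.
\end{proof}

\subsection{From measurements to features}

The next lemma removes the operator from the problem. Up to a small error, the measurement gradient is a positive multiple of the gradient that we would use if the features $h(z^*)$ were observed directly.

\begin{lemma}[Transfer]\label{lem:transfer}
Let $\Phi$ satisfy~\eqref{eq:A}. Fix unit vectors $h,h^*\in\R^{n_d}$ with $\ip h{h^*}\ge\rho_d$, and a matrix $J\in\R^{n_d\times k}$ with $J^Th=0$ and $\|J\|\le2$. Let $\eps\in(0,1]$ satisfy $\eps^2M\ge k$. With probability at least $1-Ce^{-c\eps^2M}-Ce^{-c\lambda^2M/d^2}$ over $W$, there is $a\in[\lambda/2,1]$ such that
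\begin{gather}
\Bigl\|\frac1MJ^TW^TD\Phi(Wh)^T\bigl(\Phi(Wh^*)-\Phi(Wh)\bigr)-a\,J^Th^*\Bigr\|\le C\eps\|h-h^*\|,\label{eq:tr1}\\
\|D\Phi(Wh)\,WJ\|\le6\sqrt M .\label{eq:tr2}
\end{gather}
\end{lemma}

\begin{proof}
Put $g=Wh$, $g^*=Wh^*$ and $B=D\Phi(g)$. Since $J^Th=0$, the matrix $WJ$ is independent of $g$. The Chevet--Gordon inequality~\cite{gordon} gives
\[
\E\bigl[\|BWJ\|\bigm|g\bigr]\le\|B\|_F\|J\|+\|B\|\|J\|_F\le4\sqrt M .
\]
Gaussian concentration now gives~\eqref{eq:tr2}, except with probability $e^{-M/2}$.

If $h=h^*$, then~\eqref{eq:tr1} is trivial. Otherwise write $h^*=h\cos\theta+h'\sin\theta$, with a unit vector $h'\perp h$ and $0<\theta<\pi/2$. Put $g'=Wh'$ and
\[
\Psi=\frac{\Phi(g\cos\theta+g'\sin\theta)-\Phi(g)}{\sin\theta},\qquad \overline\Psi=\E[\Psi\mid g].
\]
Given $g$, the vector $\Psi$ is an admissible function of $g'$, with Jacobian $D\Phi(g^*)$.

\emph{Size of the residual.} We use the rotation argument of Maurey and Pisier~\cite{pisier}. Let $g_t=g\cos t+g'\sin t$. For each $t$, the vectors $g_t$ and $\dot g_t$ are independent and standard Gaussian. By Fubini's theorem, almost surely $\Phi$ is differentiable at $g_t$ for almost every $t$, and then
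\[
\Phi(g^*)-\Phi(g)=\int_0^\theta D\Phi(g_t)\dot g_t\,dt .
\]
Since $\sin\theta\ge2\theta/\pi$, Jensen's inequality gives
\[
\E e^{\|\Psi\|^2/\pi^2}\le\E e^{\|Bg'\|^2/4}=\E\det\bigl(I-\tfrac12B^TB\bigr)^{-1/2}\le e^{M/2}.
\]
The same bound holds for $\overline\Psi$, by conditional Jensen. Hence, except with probability $2e^{-M/2}$,
\begin{equation}\label{eq:res}
\|\Psi\|\le\pi\sqrt M,\qquad\|\overline\Psi\|\le\pi\sqrt M .
\end{equation}

\emph{Decomposition of the gradient.} Let $P$ be the orthogonal projection onto $\{h,h'\}^\perp$. Then $WJ=g'h'^TJ+WPJ$ and $J^Th^*=J^Th'\sin\theta$. Therefore
\begin{equation}\label{eq:dec}
J^TW^TB^T\bigl(\Phi(g^*)-\Phi(g)\bigr)=\ip{Bg'}{\Psi}\,J^Th^*+\sin\theta\;(WPJ)^TB^T\Psi .
\end{equation}
The matrix $WP$ is independent of $(g,g')$. Given these vectors, the second term is a centered Gaussian vector in $\R^k$ with covariance at most $4\sin^2\theta\,\|\Psi\|^2I$. On~\eqref{eq:res}, and except with probability $e^{-\eps^2M/2}$, its norm is at most
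\[
2\pi\sqrt M\,(\sqrt k+\eps\sqrt M)\sin\theta\le4\pi\eps M\sin\theta .
\]

For the first term, $\ip{Bg'}{\overline\Psi}$ is centered Gaussian given $g$, with variance at most $\|\overline\Psi\|^2$. By~\eqref{eq:res}, it is $\approx0$. Lemma~\ref{lem:jac}, applied in $g'$, then gives
\[
\ip{Bg'}{\Psi}\approx\ip{Bg'}{\Psi-\overline\Psi}\approx\ip{D\Phi(g)}{D\Phi(g^*)}=:aM .
\]
Clearly $a\le1$. By Lemma~\ref{lem:align} and~\eqref{eq:Lambda}, we have $a\ge\lambda/2$ except with probability $Ce^{-c\lambda^2M/d^2}$. Finally, $\|J^Th^*\|\le2\sin\theta$ and $\sin\theta\le\|h-h^*\|$. Substituting in~\eqref{eq:dec} proves~\eqref{eq:tr1}.
\end{proof}

\subsection{The hidden layers}

The following is a pointwise version of estimates in~\cite{hv,cocola}. Working at one pair of points is what avoids logarithmic factors in the widths.

\begin{lemma}\label{lem:hid}
Suppose $N\ge Cd^8k$. Fix distinct $z,z^*\in S^{k-1}$, and put $s_0=\|z-z^*\|$, $h=h(z)$ and $h^*=h(z^*)$. With probability at least $1-Cde^{-cN/d^8}$, the Jacobian $J=Dh(z)$ exists and:
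\begin{enumerate}
\item[(a)] $J^Th=0$, $\|J\|\le2$ and $\|h-h^*\|\le2s_0$;
\item[(b)] if $s_0\le8/5$, then $\ip h{h^*}\ge\rho_d$ and $\ip{J^Th^*}{z^*-z}\ge c_0s_0^2/d^3$, for an absolute constant $c_0>0$;
\item[(c)] if $s_0\ge1/4$, then $\|h-h^*\|\ge1/(8d)$.
\end{enumerate}
\end{lemma}

\begin{proof}
\emph{The distance map.} For $s=2\sin(\theta/2)$ with $\theta\in[0,\pi]$, define $f(s)\ge0$ by
\[
f(s)^2=2\int_0^\theta\Bigl(1-\frac t\pi\Bigr)\sin t\,dt=s^2-\frac2\pi\int_0^\theta t\sin t\,dt .
\]
For standard Gaussian scalars $b,b^*$ with correlation $\cos\theta$, the arc-cosine formula~\cite{cs} says that $2\,\E(\relu b-\relu b^*)^2=f(s)^2$.

The function $f$ is increasing. It satisfies $f(s)^2\ge s^2/2$, because the average of $1-t/\pi$ over $[0,\theta]$ with weight $\sin t$ is smallest at $\theta=\pi$. We also have $s^3/3\le\int_0^\theta t\sin t\,dt\le\theta^3/3$ and $\theta\le\pi s/2$. These give
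\begin{equation}\label{eq:f}
s(1-s)\le f(s)\le s\Bigl(1-\frac{s}{3\pi}\Bigr).
\end{equation}

\emph{One layer.} Let $h_i,h_i^*$ be the features of $z,z^*$ in layer $i$. Let $s_i$ and $\theta_i$ be their distance and angle. Put $J_i=Dh_i(z)$ and $q_i=J_i^Th_i^*$. Thus $J_0=I-zz^T$ and $J_i^Th_i=0$.

Condition on the first $i$ layers. Rescale the entries of $W_{i+1}$ to have variance $2/n_{i+1}$, which does not change the network. Set
\[
x=\relu(W_{i+1}h_i),\qquad x^*=\relu(W_{i+1}h_i^*),\qquad Y=\operatorname{diag}(\mathbf 1\{x>0\})\,W_{i+1}J_i .
\]
Let $\zeta\in(0,1/2)$ satisfy $\zeta^2N\ge Ck$. Except with probability $Ce^{-c\zeta^2N}$, we have
\begin{gather*}
\bigl|\|x\|^2-1\bigr|\le\zeta,\qquad\bigl|\|x^*\|^2-1\bigr|\le\zeta,\qquad\bigl|\|x\|^2-\|x^*\|^2\bigr|\le\zeta s_i,\\
\bigl|\|x-x^*\|^2-f(s_i)^2\bigr|\le\zeta s_i^2,\qquad\|Y^TY-J_i^TJ_i\|\le\zeta\|J_i\|^2,\\
\|Y^Tx\|\le\zeta\|J_i\|,\qquad\bigl\|Y^T(x^*-x)-(1-\theta_i/\pi)q_i\bigr\|\le\zeta s_i\|J_i\| .
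\end{gather*}
To see this, test the last three inequalities on a $1/4$-net of $S^{k-1}$ with at most $9^k$ points. Each quantity is then a centered average of independent products of two sub-Gaussian variables, so Bernstein's inequality applies. A factor $\relu b-\relu b^*$ has sub-Gaussian norm at most $Cs_i$.

To identify the means, let $w$ be a standard Gaussian row and $u\in S^{k-1}$. Put $b=\ip w{h_i}$, $b^*=\ip w{h_i^*}$ and $r=\ip w{J_iu}$. Then $r$ is independent of $b$, so $2\,\E[r^2\mathbf 1_{b>0}]=\|J_iu\|^2$ and $\E[r\relu b]=0$. Integration by parts, conditionally on $b$, gives
\[
2\,\E[r\,\mathbf 1_{b>0}\relu b^*]=2\ip{J_iu}{h_i^*}\,\Pp(b>0,\,b^*>0)=(1-\theta_i/\pi)\ip u{q_i}.
\]

Almost surely no pre-activation is zero, and so $J_{i+1}=(I-h_{i+1}h_{i+1}^T)Y/\|x\|$. Moreover,
\[
s_{i+1}^2=\frac{\|x-x^*\|^2-(\|x\|-\|x^*\|)^2}{\|x\|\|x^*\|},\qquad
q_{i+1}=\frac{Y^T(I-h_{i+1}h_{i+1}^T)(x^*-x)}{\|x\|\|x^*\|}.
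\]
Let $\eps=c_1/d^4$ with $c_1\le0.01$, and take $\zeta$ to be a small multiple of $\eps$. Using $f(s_i)^2\ge s_i^2/2$ and $\|q_i\|\le s_i\|J_i\|$, we obtain
\begin{equation}\label{eq:layer}
\begin{gathered}
\|J_{i+1}\|\le(1+\eps)\|J_i\|,\qquad|s_{i+1}-f(s_i)|\le\eps f(s_i),\\
\|q_{i+1}-(1-\theta_i/\pi)q_i\|\le\eps s_i\|J_i\| .
\end{gathered}
\end{equation}

\emph{All layers.} By a union bound, \eqref{eq:layer} holds for all $i<d$ with the stated probability. Since $(1+\eps)^{2d}\le1.04$, part (a) follows.

Suppose $s_0\le8/5$. By~\eqref{eq:f}, $1/s_{i+1}\ge(1/s_i+1/(3\pi))/(1+\eps)$. Hence
\[
s_i\le(1+\eps)^d\,\frac{3\pi}{i+5.89},\qquad 0\le i\le d .
\]
This gives $s_d^2/2\le48/(d+6)^2$, that is, $\ip h{h^*}\ge\rho_d$. It also gives $\theta_i\le2\pi/3$, so $\log(1-\theta_i/\pi)\ge-s_i/\pi-Cs_i^2$. Since $\sum_{i<d}s_i/\pi\le3\log d+C$ and $\sum_is_i^2\le C$,
\[
\Pi:=\prod_{i<d}(1-\theta_i/\pi)\ge c_2/d^3 ,
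\]
where $c_2$ does not depend on $c_1$. By~\eqref{eq:layer}, $\|q_d-\Pi q_0\|\le4d\eps s_0$. Also $\ip{q_0}{z^*-z}=s_0^2(1-s_0^2/4)\ge0.36\,s_0^2$. Therefore
\[
\ip{q_d}{z^*-z}\ge(0.36\,c_2-4c_1)\,s_0^2/d^3 .
\]
Choosing $c_1$ small proves (b).

Finally, suppose $s_i\ge1/(4(i+1))$ for some $i<d$. By~\eqref{eq:f} and the monotonicity of $f$,
\[
s_{i+1}\ge\frac1{4(i+1)}\Bigl(1-\eps-\frac1{4(i+1)}\Bigr)\ge\frac1{4(i+2)} .
\]
Induction proves (c).
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:good}]
Put $s=\|z-z^*\|$. Condition on hidden weights for which the conclusions of Lemma~\ref{lem:hid} hold. Apply Lemma~\ref{lem:transfer} with $\eps=c_3\mu$, which~\eqref{eq:K} permits. It gives
\[
v_0(z)=aJ^Th^*+r,\qquad a\in[\lambda/2,1],\qquad\|r\|\le Cc_3\mu s .
\]
Here $\|J^Th^*\|=\|J^T(h^*-h)\|\le4s$. For small enough $c_3$, we get $\|v_0(z)\|\le5s$ and
\[
\ip{v_0(z)}{z^*-z}\ge c_0\mu s^2/4 .
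\]
So any $c_*\le\min\{c_0/4,1/2\}$ works.

The bound on $v_1$ is~\eqref{eq:tr2}. The vector $W(h-h^*)$ has norm at most $2\sqrt n\,\|h-h^*\|\le4s\sqrt n$, except with probability $e^{-n/2}$. Since $n\ge\gamma M\ge K$ and $\lambda^2/d^2\ge\mu^2$, the total failure probability is at most $Cde^{-cK}$. Condition~\eqref{eq:K} absorbs the factor $Cd$, because $d\le1/\mu$.
\end{proof}

\section{Models and Limits}

We first check~\eqref{eq:A} for a family of imaging systems. We then show in what sense Theorem~\ref{thm:main} cannot be improved.

\subsection{Diffraction imaging}

To apply Theorem~\ref{thm:main} to a Lipschitz model, one only has to bound a variance. For example, let $\chi:\R\to\mathbb C$ be a transmission function applied to each pixel. The choice $\chi=\relu$ describes a nonnegative amplitude object. The choice $\chi(t)=e^{i\kappa t}$ describes a phase object, for which the decoder must both retrieve and unwrap the phase.

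\begin{corollary}\label{cor:img}
Let $\chi$ be nonconstant and $L$-Lipschitz. Let $A\in\mathbb C^{m\times n}$ be a fixed nonzero matrix with rows $a_i$ such that $\|a_i\|_\infty\le\|a_i\|/2$ and $\|A\mathbf 1\|\le2\|A\|_F$. Then $\Phi(g)=|A\chi(g)|/(L\|A\|)$ satisfies~\eqref{eq:A} with $M=\|A\|_F^2/\|A\|^2$ and with $\gamma>0$ depending only on $\chi$ and $L$. Thus Theorem~\ref{thm:main} applies once $M,N\ge C(\chi,L,d)\,k$.
\end{corollary}

\begin{proof}
The map $\Phi$ is $1$-Lipschitz, and its $i$th coordinate is $\|a_i\|/\|A\|$-Lipschitz. So it is admissible. Rows with $|\ip{a_i}{\mathbf 1}|>3\|a_i\|$ carry at most $4/9$ of $\|A\|_F^2$. Let $a$ be any other nonzero row, scaled to unit norm, and let $X=\sum_ja_j\chi(g_j)$. It suffices to bound $\Var|X|$ from below.

Identify $\mathbb C$ with $\R^2$, and write $X=\E X+\sum_jY_j$ with independent centered $Y_j$. Their covariance matrices satisfy $\tr\Sigma_j=b|a_j|^2$, where $b=\E|\chi(g_1)-\E\chi(g_1)|^2>0$. The part $2\sum_{j<l}\ip{Y_j}{Y_l}$ of $|X|^2$ is orthogonal in $L^2$ to the remaining terms. Hence
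\[
\Var(|X|^2)\ge2\Bigl(\tr\bigl[(\textstyle\sum_j\Sigma_j)^2\bigr]-\sum_j\tr\Sigma_j^2\Bigr)\ge2\Bigl(\frac{b^2}2-\frac{b^2}4\Bigr)=\frac{b^2}2 .
\]
For an independent copy $X'$, the Cauchy--Schwarz inequality gives
\[
b^2\le\E\bigl[(|X|-|X'|)^2(|X|+|X'|)^2\bigr]\le(2\Var|X|)^{1/2}\bigl(\E(|X|+|X'|)^6\bigr)^{1/2}.
\]
The sixth moment is bounded in terms of $\chi$ and $L$, since $|X|$ is $L$-Lipschitz and $\E|X|\le3|\E\chi(g_1)|+\sqrt b$.
\end{proof}

For $n\ge4$, the corollary covers any $m$ nonzero frequencies of the discrete Fourier transform, with $M=m$.

It also covers ptychography with any probe $p$ satisfying $\|p\|_\infty\le\|p\|/2$ and any set of cyclic scan positions. There $\|A\mathbf 1\|=\|A\|_F$ by Parseval's identity, and $A^*A$ is diagonal. Its entry $I_j$ is the total illumination of pixel $j$. So $M=\sum_jI_j/\max_jI_j$ is the effective illuminated area.

\begin{remark}
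If $\Phi$ is positively homogeneous and $e=0$, the normalization in~\eqref{eq:gen} can be dropped. The unnormalized network gives $y=r\,\Phi(Wh(z^*))$ with an unknown $r>0$. Let $b=\E\|\Phi(g)\|$, and let $\widetilde\Phi$ be $\Phi$ followed by projection onto the ball of radius $b/2$. This map is admissible, and $\|\widetilde\Phi-\Phi/2\|\le|\|\Phi\|-b|/2$. Since $\Var\|\Phi(g)\|\le1$, its variance is at least $V/16$ when $V\ge4$, and $b^2\ge V-1$. Except with probability $e^{-b^2/8}$, we have $by/(2\|y\|)=\widetilde\Phi(Wh(z^*))$. Theorem~\ref{thm:main}, with $\gamma/16$ in place of $\gamma$, then recovers the direction of the latent code.
\end{remark}

\subsection{The hypotheses are necessary}

\begin{theorem}\label{thm:nec}
Let $\Phi:\R^n\to\R^m$ be $1$-Lipschitz, let $\nu>0$, and let $z^*$ be uniform on $S^{k-1}$ and independent of the weights. Suppose that some decoder, given $y$ and the weights, achieves $\|\widehat z-z^*\|\le1/2$ with probability at least $3/4$. Suppose it does so for every noise $e$ with $\|e\|\le\nu\sqrt m$, where $e$ may depend on $z^*$ and the weights. Then
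\[
V\ge\frac{\nu^2m}4\qquad\text{and}\qquad m\log(1+4/\nu)\ge\frac{3k}8-\log2 .
\]
\end{theorem}

\begin{proof}
Let $Y=\Phi(Wh(z^*))$, which has the law of $\Phi(g)$. On any fixed input $y$, the output of the decoder is independent of $z^*$. A ball of radius $1/2$ meets the sphere within a cap $\{z:\ip zu\ge\sqrt3/2\}$. By~\eqref{eq:cap}, that output succeeds with probability at most $\min\{1/2,e^{-3k/8}\}$.

First let the noise move $Y$ to $\E Y$ whenever its budget allows. Markov's inequality gives $3/4\le1/2+V/(\nu^2m)$, which is the first claim.

Next, $V\le m$, so $\|Y-\E Y\|\le2\sqrt m$ with probability at least $3/4$. This ball has a $\nu\sqrt m$-net with at most $(1+4/\nu)^m$ points. Let the noise round $Y$ to the net whenever $Y$ is in the ball. Then $3/4\le1/4+(1+4/\nu)^me^{-3k/8}$, which is the second claim.
\end{proof}

Thus the existence of any stable decoder implies~\eqref{eq:A}, with $M=m$ and $\gamma=\nu^2/4$, and forces $m\ge c(\nu)k$. Once $m,N\ge C(\nu,d)k$, Algorithm~\ref{alg} is itself a stable decoder, with a noise tolerance that depends only on $\nu$ and $d$.

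\subsection{The exponential factor is necessary for statistical queries}

For $\kappa\ge1$, consider the phase unwrapping operator
\[
\Phi_\kappa(g)=\kappa^{-1}(\cos\kappa g_j,\ \sin\kappa g_j)_{j\le n}.
\]
It has $V=n(1-e^{-\kappa^2})/\kappa^2$, so it satisfies~\eqref{eq:A} with $M=n$ and $\gamma=1/(2\kappa^2)$. Add Gaussian phase noise of size $\beta\in(0,1]$. Given the hidden weights, the rows of $W$ and their measurements are independent copies of $(w,\varphi)$, where
\[
w\sim\mathcal N(0,I),\qquad\varphi=\kappa\ip w{h(z^*)}+\beta\xi\pmod{2\pi},\qquad\xi\sim\mathcal N(0,1).
\]
A \emph{statistical query algorithm} knows the hidden weights. It adaptively asks for expectations $\E\psi(w,\varphi)$ with $|\psi|\le1$, and receives each with an arbitrary error of at most $t$. This is the standard model for methods that use averages, such as gradients, over about $t^{-2}$ measurements~\cite{feldman}. Related hardness results for periodic links without a generative prior appear in~\cite{szb}.

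\begin{theorem}\label{thm:sq}
Let $k\ge12$, $N\ge Cd^8k\log(2d)$ and $\kappa\ge10d$. With probability at least $1-e^{-cN/d^8}$ over the hidden weights, the following holds. Suppose a statistical query algorithm with tolerance $t\ge3\exp(-\kappa^2/(256d^2))$ finds every $z^*$ to within $1/2$ with probability at least $1/2$. Then it makes at least $\beta t^2e^{k/8}/32$ queries.
\end{theorem}

\begin{proof}
We use the pairwise correlation method of~\cite{feldman}. By~\eqref{eq:cap}, a greedy choice gives $H=\lceil e^{k/8}\rceil\ge4$ unit vectors $z_a$ at mutual distance greater than $1$. By Lemma~\ref{lem:hid}(c) and a union bound, their features are at mutual distance at least $1/(8d)$, with the stated probability.

Let $P_0$ be the law under which $\varphi$ is uniform and independent of $w$. The law for $z_a$ has density
\[
L_a(w,\varphi)=\sum_{j\in\mathbb Z}e^{-j^2\beta^2/2}\,e^{ij(\varphi-\kappa\ip w{h(z_a)})}
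\]
with respect to $P_0$. Therefore
\[
\E_0(L_a-1)(L_b-1)=\sum_{j\ne0}\exp\Bigl(-j^2\beta^2-\tfrac12j^2\kappa^2\|h(z_a)-h(z_b)\|^2\Bigr).
\]
Put $q=\exp(-\kappa^2/(128d^2))\le1/2$. The sum is at most $2/\beta$ when $a=b$, and at most $4q\le t^2/2$ otherwise.

For a query $\psi$, let $S$ be the set of indices with $\E_a\psi-\E_0\psi>t$. By Cauchy--Schwarz,
\[
t^2|S|^2\le\E_0\Bigl(\sum_{a\in S}(L_a-1)\Bigr)^2\le\frac{2|S|}\beta+\frac{t^2|S|^2}2 .
\]
So $|S|\le4/(\beta t^2)$, and the same holds for deviations of the opposite sign.

Answer with $\E_0\psi$ whenever this is allowed, and fix the random choices of the algorithm. With $Q$ queries, all but $8Q/(\beta t^2)$ indices produce the same transcript. The resulting output is correct for at most one of them. Averaging over $a$ and the random choices gives $1+8Q/(\beta t^2)\ge H/2$. Hence $Q\ge\beta t^2H/32$.
\end{proof}

The two bounds locate the depth at which this problem becomes tractable. Let $\kappa$ and $d$ be at most polynomial in $k$, and let $N$ be a sufficiently large polynomial. If $\kappa=O(d\sqrt{\log k})$, Theorem~\ref{thm:main} gives recovery in polynomial time from polynomially many measurements, under sufficiently small inverse-polynomial noise. If $\kappa/(d\sqrt{\log k})\to\infty$, then for any inverse-polynomial noise, Theorem~\ref{thm:sq} rules out polynomially many queries of inverse-polynomial tolerance.

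\end{document}
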